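# The Memory Cost of Fast Convergence in Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic optimal transport (OT) discard the small entries of the Hessian, aiming for both quadratic convergence and nearly linear memory. We study when any algorithm that reads the cost matrix in passes can have both.

Fix any positive $n\times n$ entropic plan and a marginal tolerance $\varepsilon\le n^{-3}$, and let $N(\tau)$ count the plan entries of size at least $\tau$. Suppose a randomized algorithm solves all nearby instances, for every order of the entries, with $S\ge n$ bits of memory. We prove that if $S\le N(\tau)/\log^{11}(1/\varepsilon)$, it needs $\Omega(\log(1/\varepsilon)/\log(n/\tau))$ passes. Thresholding attains this bound when the entries of inverse-polynomial size form a connected graph and $\tau$ is polynomially smaller than they are. For such plans and $r$ up to a small multiple of $\log(1/\varepsilon)/\log n$, the memory needed for $r$ passes is $N(\varepsilon^{\Theta(1/r)})$, up to polylogarithmic factors and an additive $n$.

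For uniform marginals and costs in $[0,1]$, the obstruction persists when the rows arrive in their natural order: with $n^2/\log^5(1/\varepsilon)$ bits, $\Omega(\log(1/\varepsilon)/(\beta+\log n))$ passes are necessary.

**Keywords:** Optimal transport, Sparse Newton method, Streaming lower bounds, Matrix scaling.

## 1 Introduction

Entropic OT between positive probability vectors $a,b\in\mathbb R^n$ is the problem

$$P_\beta=\arg\min_{P\ge0,\ P\mathbf 1=a,\ P^\top\mathbf 1=b}\ C\cdot P+\frac1\beta\sum_{ij}P_{ij}\ln P_{ij}. \tag{1}$$

Its solution is a diagonal scaling of the kernel $\exp(-\beta C)$, so $2n$ numbers describe it. Large-scale solvers exploit this by sweeping over the matrix without storing it. They face two competing demands.

**Convergence rate.** Each sweep reads $n^2$ entries, so accurate solutions call for few sweeps. Newton's method converges quadratically (Brauer et al., 2017), and Tang et al. (2024) and Tang & Qiu (2024) make its steps cheaper by sparsifying the Hessian. The Proximal-Sinkhorn-Newton method (PSN; Anonymous, 2026), our starting point, drops the plan entries below the gradient norm and retains local quadratic convergence.

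**Memory.** PSN's large-scale implementation uses $O(n)$ memory, provided the thresholded Hessian has $O(n)$ nonzeros. But the threshold tends to zero, and the Hessian fills in. First-order methods keep linear memory at a cost polynomial in $1/\varepsilon$ (Assadi et al., 2022; Burns & Liang, 2026). Spectral sparsifiers give linear convergence for Laplacian systems in nearly linear memory (Liu et al., 2020).

Low-rank corrections, sketches or a cleverer encoding might avoid the fill-in. This leads to our question:

> How much must a solver remember about a given instance in order to reach accuracy $\varepsilon$ in a few passes?

**Model.** Let $P$ be a positive plan with marginals $a,b$, and define

$$\mathcal K_\delta(P)=\{K:\ |K_{ij}-P_{ij}|\le\delta P_{ij}\ \ \forall i,j\},\qquad N_P(\tau)=\#\{(i,j):P_{ij}\ge\tau\}.$$

If $P=P_\beta$, these are kernels of costs within $O(\delta/\beta)$ of $C$, with the scalings of $P$ absorbed as a warm start.

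A *streaming algorithm* reads the entries of $K$ in $r\ge1$ passes and keeps $S$ bits between entries. From its final state it outputs positive vectors $u,v$. It *solves* a class of kernels if, for each member, with probability at least $2/3$,

$$\|u\odot Kv-a\|_1+\|v\odot K^\top u-b\|_1\le\varepsilon. \tag{2}$$

Unless an order is specified, it must succeed for every order of the entries. Our lower bounds allow it unlimited time, free randomness and full knowledge of $P$.

Throughout, $n$ is sufficiently large, $\varepsilon\le n^{-3}$, $\log$ has base 2, and $k=\log(1/\varepsilon)$.

**Theorem 1 (Lower Bound for Every Plan).** *Let $P$ be any positive plan and $0<\tau<1$. If a streaming algorithm solves $\mathcal K_{1/(10n)}(P)$ and $S+n\le N_P(\tau)/k^{11}$, then*

$$r=\Omega\!\left(\frac{\log(1/\varepsilon)}{\log(n/\tau)}\right),$$

*with an absolute implied constant.*

We make three contributions.

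- **An instance-by-instance lower bound.** Theorem 1 assumes nothing about the cost, the marginals, $\beta$ or the conditioning. An algorithm without room for the entries above $\tau$ gains only $O(\log(n/\tau))$ bits of accuracy per pass, on average.
- **Optimality of thresholding.** On well-connected plans and for polynomially small thresholds, keeping the largest entries matches the bound, up to polylogarithmic factors in memory (Section 4).
- **Bounds for row-by-row access.** With bounded costs and uniform marginals, Newton-like pass counts at high accuracy need nearly quadratic memory. On a class of dense kernels, we determine the pass complexity up to a constant factor, from nearly linear to nearly quadratic memory (Section 5).

**Earlier lower bounds.** Multi-pass lower bounds for matching use specially constructed graphs and do not grow with the accuracy (Guruswami & Onak, 2013; Chen et al., 2021). Memory–accuracy tradeoffs are known for regression from random samples (Sharan et al., 2019) and for convex problems given by oracles (Marsden et al., 2022; Yu & Blanchard, 2026). Arjevani & Shamir (2015) prove round lower bounds growing with $\log(1/\varepsilon)$ for a restricted class of distributed algorithms. We know of no published bound of this kind for unrestricted streaming matrix scaling.

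Our proof follows the message-by-message pattern of pointer chasing (Nisan & Wigderson, 1993). Using robustly independent vectors to contradict a short description of a random matrix is an idea also found in Marsden et al. (2022).

## 2 Stability of the Scaling Vectors

View rows and columns as the vertices of a complete bipartite graph. Write $\mu=(a,b)$, and write $K_{uv}$ for the entry joining vertices $u$ and $v$. The solution for $K$ is the plan $K_{ij}e^{z_i-z_j}$, where $z=z(K)$ is normalized to vanish at the first column. With $\xi_i=e^{z_i}$ on rows and $\xi_j=e^{-z_j}$ on columns,

$$\xi_u\sum_vK_{uv}\xi_v=\mu_u\qquad\text{for every vertex }u. \tag{3}$$

**Lemma 1 (Basic Stability).** *Let $K\in\mathcal K_\delta(P)$.*

1. *If $\delta=1/(10n)$, then $\max z-\min z\le1/2$.*
2. *The same holds for $\delta=1/100$ if the marginals are uniform and $P_{ij}\ge1/(2n^2)$ for all $i,j$.*
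3. *A scaling of $K$ satisfying (2) is within $\varepsilon$ of the exact plan in every entry.*

We always work in case 1 or case 2. For $0<\sigma\le1/100$, let $[z]$ be $z$ rounded to the nearest multiples of $\sigma$. Let $\bar\xi$ be the scaling vector obtained from $[z]$.

**Lemma 2 (Comparison).** *Let $X$ and $Y$ be nonempty sets of rows and columns, respectively, and let $K,K'\in\mathcal K_\delta(P)$ agree outside $X\times Y$. Suppose that one of the following holds:*

1. *$[z]=[z']$ on $X\cup Y$.*
2. *$[z]=[z']$ on $Y$, and for each $i\in X$ the sums $\sum_{j\in Y}K_{ij}\bar\xi_j$ and $\sum_{j\in Y}K'_{ij}\bar\xi_j$ are within a factor $e^\sigma$.*

*Then every vertex $u$ satisfies*

$$\Big|\sum_v(K'-K)_{uv}\,\bar\xi_v\Big|\le10\sigma\mu_u. \tag{4}$$

Thus two kernels with the same rounded solution satisfy one approximate linear equation per vertex. No condition number enters.

## 3 A Lower Bound for Every Plan

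### 3.1 Two-party instances

Take disjoint sets $F_A,F_B$ of positions at which $P_{ij}\ge\tau$. Alice holds an array $A$ supported on $F_A$, and Bob holds an array $B$ supported on $F_B$. Their entries are independent standard Gaussians conditioned to lie in $[-k,k]$. Set

$$K=P+\frac{\delta\tau}{k}(A+B),\qquad \ell=\log\frac{k\mu_{\max}}{\delta\tau},\qquad \sigma=\frac{8n\varepsilon}{\tau},\qquad h_0=\log\frac1\sigma. \tag{5}$$

Then $K\in\mathcal K_\delta(P)$, and our goal is $r=\Omega(k/\ell)$. Since $\mu_{\max}\ge1/n$ and $k\ge3\log n$,

$$k/3-O(\ell)\le h_0\le k-3. \tag{6}$$

We may assume $\sigma\le1/100$ and $r\le k$, because otherwise the goal already holds. Each rounded coordinate of $z$ then has entropy at most $h_0+1\le k$.

Suppose Alice's positions precede Bob's in the stream. Fix the algorithm's coins so that it succeeds with probability at least $2/3$ over $(A,B)$. It becomes a deterministic protocol with $2r$ messages of $S$ bits. Every prefix $\Pi$ of the transcript has at most $2kS$ bits, and $A,B$ are independent given $\Pi$.

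For a general plan we choose the positions as follows.

**Lemma 3 (Nearly Biregular Positions).** *Suppose $N_P(\tau)\ge k^{11}(S+n)$. After possibly transposing $P$, there are rows $X$, columns $Y$ and disjoint sets $F_A,F_B\subseteq X\times Y$ on which $P\ge\tau$, with these properties for some $d'\ge d\ge k^3$:*

- *In both graphs, all degrees on $X$ are $(1\pm1/k)d$ and all degrees on $Y$ are $(1\pm1/k)d'$.*
- *$|Y|\le|X|/k$ and $|X|d\ge k^2(S+n)$.*

### 3.2 Neither party can get far ahead

For a vertex set $W$, define Alice's uncertainty per coordinate by

$$h_A(W)=\frac{H([z]_W\mid A,\Pi)}{|W|},$$

where $H$ is Shannon entropy. Define $h_B(W)$ likewise. Put $\Phi_A=\max\{h_A(Y),h_A(X\cup Y)\}$, and similarly for $\Phi_B$.

**Lemma 4 (Balance of Uncertainty).** *For the positions of Lemma 3, every transcript prefix satisfies $|\Phi_A-\Phi_B|=O(\ell)$. For the empty prefix, $\Phi_A,\Phi_B\ge h_0-O(\ell)$.*

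This is the main step. If Alice is uncertain about the solution, then resampling Bob's input produces many robustly independent solutions. By Lemma 2, each of them reveals new linear information about $A$. A short transcript cannot have told Bob all of it, so he must be nearly as uncertain as she is.

At the end of the protocol, most of the uncertainty is gone.

**Lemma 5 (Final Uncertainty).** *Suppose $W$ is covered by at most $|W|/k$ connected components of $F_A\cup F_B$. For the complete transcript, $h_A(W),h_B(W)\le h_0/3+O(1)$.*

*Proof of Theorem 1.* Take $\delta=1/(10n)$ and the positions of Lemma 3, and stream $F_A$ first. A message is a function of its sender's input and the earlier messages, so it leaves the sender's uncertainty unchanged. By Lemma 4, $\min\{\Phi_A,\Phi_B\}$ starts at $h_0-O(\ell)$ or more and drops by $O(\ell)$ per message.

Every component of $F_A\cup F_B$ contains at least $k$ vertices of $Y$, so Lemma 5 applies to $Y$ and to $X\cup Y$. Hence $\frac23h_0\le O(r\ell)$, and (6) gives $r=\Omega(k/\ell)$. Finally, the hypothesis implies $k^{11}\le n$, so $\ell=O(\log(n/\tau))$. ∎

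## 4 Thresholding Attains the Bound

The matching method combines kernel truncation (Schmitzer, 2019) with classical defect correction. It solves the stored sparse problem in memory and uses passes only to update the contribution of the discarded entries.

For a set $E$ of positions, let $f_E(z)=\sum_{(i,j)\in E}K_{ij}e^{z_i-z_j}$. Let $\mathcal Z$ be the set of $z$ with $\|z\|_\infty\le1$ that vanish at the first column.

**Algorithm 1** Thresholded refinement

**Require:** marginals $a,b$, threshold $\tau$, number of passes $r$.

1. Set $z^0=0$. During the first pass, store $E=\{(i,j):K_{ij}\ge2\tau\}$ and its entries.
2. For $t=0,\dots,r-1$:
   - In one pass, compute $g^t=\nabla f_{E^c}(z^t)$.
   - Without reading the stream, compute $z^{t+1}=\arg\min_{z\in\mathcal Z}\ f_E(z)+\langle g^t-(a,-b),z\rangle$.
3. Return the scalings given by $z^r$.

**Theorem 2 (Matching Upper Bound).** *Suppose the entries of $P$ of size at least $\lambda$ connect all rows and columns, and $\varepsilon^4\le\tau\le\lambda^2/n^8$. Then Algorithm 1 solves $\mathcal K_{1/(10n)}(P)$ deterministically in $\lceil4k/\log(1/\tau)\rceil$ passes, using $O(kN_P(\tau))$ bits.*

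**Corollary 1 (Memory Needed for $r$ Passes).** *Suppose the entries of $P$ of size at least $n^{-\gamma}$ connect all rows and columns. Let $M(r)$ be the least memory with which $r$ passes solve $\mathcal K_{1/(10n)}(P)$. There are constants $c,c_\gamma>0$, with $c$ absolute, such that for $1\le r\le c_\gamma k/\log n$,*

$$k^{-11}N_P(\varepsilon^{c/r})-n\ \le\ M(r)\ \le\ O\big(k\,N_P(\varepsilon^{4/r})\big).$$

*Proof.* For the upper bound, use Theorem 2 with $\tau=\varepsilon^{4/r}$, which is at most $n^{-2\gamma-8}$ when $c_\gamma$ is small. If the lower bound failed, Theorem 1 with $\tau=\varepsilon^{c/r}$ would give $r\ge c_0r/(c+c_\gamma)$, where $c_0$ is its implied constant. This is false when $c+c_\gamma<c_0$. ∎

In this regime, the size of the thresholded Hessian measures the memory required by the problem itself, whichever algorithm is used.

## 5 Dense Plans and Row-by-Row Access

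Implementations usually read the matrix in blocks of rows. This order is helpful, since one pass then performs a whole Sinkhorn iteration. For dense plans it does not remove the obstruction.

**Theorem 3 (Bounded Costs).** *Let the marginals be uniform and let $C\in[0,1]^{n\times n}$ be arbitrary. Any streaming algorithm that solves $\mathcal K_{1/(10n)}(P_\beta)$ with $1\le S\le n^2/k^5$ needs*

$$r=\Omega\!\left(\frac{\log(1/\varepsilon)}{\beta+\log n}\right)$$

*passes, even if the entries arrive in row-major order.*

For example, suppose $(\beta+\log n)^2\le k\le n^{o(1)}$. A total of $O(\log\log(1/\varepsilon))$ passes, the count associated with quadratic convergence, then requires $n^{2-o(1)}$ bits near every cost matrix.

For the next result, let $\mathcal D$ be the union of the classes $\mathcal K_{1/100}(P)$ over all plans with uniform marginals and entries at least $1/(2n^2)$.

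**Theorem 4 (Tight Tradeoff).** *If $k\ge\log^2n$ and $nk^8\le S\le n^2/k^5$, the optimal number of passes for solving $\mathcal D$ with $S$ bits is*

$$\Theta\!\left(\frac{\log(1/\varepsilon)}{\log(S/n)}\right).$$

*The lower bound holds in row-major order, and the upper bound holds in every order.*

The upper bound is the standard sparsifier preconditioning used by Liu et al. (2020). Our contribution is its optimality.

Theorem 1 also covers weak regularization, including the random assignment benchmark used for PSN.

**Corollary 2 (Random Assignment).** *Let the marginals be uniform, the costs independent and uniform on $[0,1]$, and $1\le\beta\le n/\log^2n$. With probability $1-o(1)$ over the costs, every algorithm that solves $\mathcal K_{1/(10n)}(P_\beta)$ for all orders with $S+n\le n^2/(\beta k^{13})$ needs $\Omega(k/\log n)$ passes.*

## 6 Conclusion

For well-connected plans and the pass counts of Corollary 1, fast convergence requires memory for the entries above $\varepsilon^{\Theta(1/r)}$, up to polylogarithmic factors, and storing those entries suffices. This is consistent with the quadratic convergence of PSN. It shows that the fill-in of its Hessian reflects a limit on all streaming algorithms.

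The lower bounds concern passes over instances that include unstructured perturbations of the cost. They do not cover unrestricted random access, or algorithms that exploit a short formula for $C$. Without connectivity, Theorem 1 still holds, but we do not prove a matching upper bound.

## A Proofs for Stability

**Proof of Lemma 1.** *Part 1.* We have $|\ln(K_{ij}/P_{ij})|\le2\delta$. Suppose two consecutive sorted values of $z$ differ by more than $2\delta$, and let $U$ contain the vertices above this gap. Compared with $P$, the new plan sends strictly more along every edge from a row in $U$ to a column outside $U$. It sends strictly less along every edge from a row outside $U$ to a column in $U$.

At least one such edge exists, so the net flow out of $U$ increases. But the marginals determine that flow. Hence all gaps are at most $2\delta$, and their sum is at most $4n\delta<1/2$.

*Part 2.* Follow the solution along $K(\theta)=P+\theta(K-P)$, $0\le\theta\le1$. It is smooth by the implicit function theorem. Differentiating (3) shows that $\dot z$ at each vertex is within $2\delta$ of the average of $\dot z$ over the opposite side, weighted by the current plan.

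While $\max z-\min z\le1/2$, every plan entry is at least $1/(4n^2)$. These averages therefore contract the range by a factor $3/4$. So $\dot z$ has range at most $16\delta$ on each side and at most $20\delta=1/5$ overall. By continuity, the range of $z$ never reaches $1/2$.

*Part 3.* Let $\hat z$ describe the given scaling and put $e=\hat z-z$. The difference of the two plans at $(i,j)$ has the sign of $e_i-e_j$. It is therefore an acyclic flow, directed toward smaller $e$, whose divergence has $\ell_1$-norm at most $\varepsilon$. Decomposing it into paths shows that no edge carries more than $\varepsilon$. ∎

**Proof of Lemma 2.** Put $e=z-z'$. We show $e\le2\sigma$ everywhere; the reverse bound is symmetric.

If the two kernels agree on all entries at a vertex $u$, and $e_u$ is at least every value of $e$ on the opposite side, then (3) forces all those values to equal $e_u$.

In case 1, a maximum of $e$ larger than $\sigma$ would be attained outside $X\cup Y$. By the observation it would also be attained in $X$ or in $Y$, a contradiction.

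In case 2, the observation shows that the maximum of $e$ outside $Y$ is attained at a row $i$. Put $G_i=\sum_{j\in Y}K_{ij}\xi_j$, and define $G_i'$ from $K',\xi'$. The hypothesis gives $G_i'\le e^{2\sigma}G_i$. Consider the row equation

$$e^{z_i}G_i+\sum_{j\notin Y}K_{ij}e^{z_i-z_j}=a_i.$$

Its second term is at least the corresponding primed term. Thus $e^{z_i}G_i\le e^{z_i'}G_i'$, which gives $e_i\le2\sigma$.

Finally, (3) and $\|e\|_\infty\le2\sigma$ give

$$(K'\bar\xi)_u=e^{\pm9\sigma/2}\mu_u/\xi_u,\qquad (K\bar\xi)_u=e^{\pm\sigma/2}\mu_u/\xi_u.$$

Since $\xi_u\ge e^{-1/2}$ and $\sigma\le1/100$, (4) follows. ∎

## B Proofs for the General Lower Bound

**Proof of Lemma 3.** Let $N=N_P(\tau)$, $L=\lceil\log n\rceil+1\le k/2$ and $\Lambda=8L^2\le2k^2$. In the graph of entries at least $\tau$, group the non-isolated vertices by degree into dyadic classes. Some row class and column class span at least $N/L^2$ edges.

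Let their degree ranges be $(\Delta_1/2,\Delta_1]$ and $(\Delta_2/2,\Delta_2]$, transposing so that $\Delta_1\le\Delta_2$. Class $s$ has at most $2N/\Delta_s$ vertices. In the subgraph they span, repeatedly delete any vertex of class $s$ whose degree is below $\Delta_s/\Lambda$. The remaining graph $G$ has at least $N/(2L^2)$ edges, and its degrees on side $s$ lie in $[\Delta_s/\Lambda,\Delta_s]$.

Using degrees in $G$, make these independent choices:

- Put row $i$ in $X$ with probability $\deg(i)/\Delta_1$.
- Put column $j$ in $Y$ with probability $\deg(j)/(2k\Delta_2)$.
- Assign each edge between $X$ and $Y$ to $F_A$, to $F_B$, or to neither. Each of the first two outcomes has probability $\Delta_1\Delta_2/(2\Lambda^2\deg(i)\deg(j))\le1/2$.

Conditional on being selected, a vertex has degree in $F_A$ equal to a sum of independent indicators, and likewise in $F_B$. The mean is $d=\Delta_1/(4k\Lambda^2)$ for a row and $d'=\Delta_2/(2\Lambda^2)\ge2kd$ for a column. Since $\Delta_1\ge|G|/n$, we have $d\ge N/(8k^7n)\ge k^3$. Chernoff's inequality and a union bound give all the degree estimates with probability $1-o(1)$.

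Also, $|X|$ has mean $|G|/\Delta_1\ge\Delta_2/\Lambda^2\ge d$, so it is at least half its mean with probability $1-o(1)$. Then $|X|d\ge N/(16k^7)\ge k^2(S+n)$. Counting edges from both sides gives $|Y|\le|X|/k$. ∎

We need two tools for Lemma 4.

**Information and Gaussian measure.** Let $\Gamma$ be the standard Gaussian measure on Alice's coordinates. The law of $A$ has density at most 2 with respect to $\Gamma$. Suppose a random variable $\Omega$ determines a set $Z$ that almost surely contains $A$. Then

$$\mathbb E[-\log\Gamma(Z)]\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A\mid\Omega)\,\|\,\Gamma\big)\le I(A;\Omega)+1. \tag{7}$$

By the chain rule for relative entropy, (7) also holds with $\Gamma(Z)$ replaced by $\Gamma(Z\mid R=R(A))$, for any linear map $R$ determined by $\Omega$. All sets $Z$ below are subsets of the support of $A$.

**Innovations.** Let $x_1,\dots,x_J\in\mathbb R^m$ be restrictions of rounded scaling vectors to a fixed set of $m$ vertices. Define their *innovations* by

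$$g_t=\log\max\{1,\ \mathrm{dist}(x_t,\mathrm{span}(x_1,\dots,x_{t-1}))/\sigma\},$$

where distance is Euclidean. In particular, $g_1\ge h_0-1$.

**Lemma 6 (Innovations).**

1. *For fixed $x_t$, a standard Gaussian vector $G$, and intervals $I_t$ of length at most $2^{O(\ell)}\sigma$,*
$$\Pr(\langle G,x_t\rangle\in I_t\ \ \forall t)\le2^{-\sum_tg_t+O(J\ell)}.$$
2. *For random $x_t$ and $1\le J\le m/k$, we have $H(x_t\mid x_1,\dots,x_{t-1})\le m(\mathbb Eg_t+O(1))$.*

*Proof.* Given the earlier inner products, $\langle G,x_t\rangle$ is Gaussian with standard deviation equal to the distance defining $g_t$. Multiplying the conditional probabilities proves part 1.

For part 2, first specify $g=\lceil g_t\rceil$, which has $O(k)$ possible values. The projection of $x_t$ onto the earlier span has norm at most $2\sqrt m$. Specifying it to distance $\sigma$ costs $O(Jk)=O(m)$ bits. This locates $x_t$ in a ball of radius $2^{g+1}\sigma$. Distinct possible values of a coordinate differ by at least $\sigma/2$, so a further $m(g+O(1))$ bits determine $x_t$. ∎

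**Proof of Lemma 4.** Put $p=|X|$ and $q=|Y|$, so that $pd=(1\pm O(1/k))qd'$. All uncertainties are at most $k$. Multiplying one by $1+O(1/k)$ therefore changes it by $O(1)$, which we use without further comment. Write $\mathcal N(u)$ for the neighborhood of $u$ in $F_A$.

*Step 1: $h_A(Y)\le h_B(X\cup Y)+O(\ell)$.*

Let $J=\lfloor d/(2k)\rfloor$. Given $\Pi$, draw independent copies $B_1,\dots,B_J$ of $B$, independently of $A$. Let $z^t=z(A,B_t)$. Each triple $(A,B_t,\Pi)$ has the original law.

Let $\Omega$ consist of $\Pi$, the $B_t$, and all $[z^t]_{X\cup Y}$. Then

$$I(A;\Omega)\le H(\Pi)+J(p+q)\,h_B(X\cup Y). \tag{8}$$

Let $Z$ contain the inputs $A'$ that give the same rounded coordinates as $A$ against every $B_t$. By case 1 of Lemma 2, each $A'\in Z$ satisfies

$$\Big|\sum_{j\in\mathcal N(i)}(A'-A)_{ij}\,\bar\xi^t_j\Big|\le10\cdot2^\ell\sigma\qquad(i\in X,\ t\le J).$$

Let $g_{i,t}$ be the innovations of the vectors $\bar\xi^t_{\mathcal N(i)}$, and let $\bar g$ be the average of $\mathbb Eg_{i,t}$ over $i$ and $t$. Different rows involve disjoint coordinates of $A'$. Lemma 6(1) thus gives

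$$-\log\Gamma(Z)\ge\sum_{i,t}g_{i,t}-O(pJ\ell).$$

Since $H(\Pi)\le2kS=O(pJ)$, (7) and (8) imply

$$\bar g\le h_B(X\cup Y)+O(\ell). \tag{9}$$

The $z^t$ are independent and identically distributed given $(A,\Pi)$. For every $t$, Lemma 6(2) therefore gives

$$H([z]_{\mathcal N(i)}\mid A,\Pi)\le|\mathcal N(i)|\,(\mathbb Eg_{i,t}+O(1)).$$

Shearer's inequality (Chung et al., 1986) states that if a family of sets covers each coordinate at least $s$ times, the sum of their entropies is at least $s$ times the joint entropy. Apply it to the sets $\mathcal N(i)$ and average over $t$:

$$(1-1/k)\,d'q\,h_A(Y)\le(1+1/k)\,dp\,(\bar g+O(1)).$$

Together with (9), this proves Step 1.

*Step 2: $h_A(X\cup Y)\le h_B(Y)+O(\ell)$.*

Let $s=[z]_Y$ and now take $J=\lfloor d'/(2k)\rfloor$. Draw $B_1,\dots,B_J$ independently from the law of $B$ given $(A,\Pi,s)$. All the resulting solutions $z^t$ have $[z^t]_Y=s$.

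Let $w$ list the sums $\sum_jA_{ij}\bar\xi_j$ for $i\in X$, rounded to multiples of $\sigma$. It depends only on $(A,s)$, and $H(s,w)=O(nk)$. Since $I(A;B\mid\Pi)=0$,

$$I(A;B\mid\Pi,s)\le I(A;B,s\mid\Pi)\le H(s\mid B,\Pi)=q\,h_B(Y).$$

For $\Omega=(\Pi,s,B_1,\dots,B_J,w)$, conditional independence of the $B_t$ now gives

$$I(A;\Omega)\le2kS+O(nk)+Jq\,h_B(Y)\le Jq\,(h_B(Y)+O(1)).$$

Let $Z$ contain the $A'$ that produce $s$ against every $B_t$ and produce the same $w$. For $A'\in Z$ and $i\in X$, the two sums in case 2 of Lemma 2 differ by at most $\delta\tau\sigma/k$, and both are at least $\tau/2$. That case therefore applies. Using (4) at the columns gives

$$\Big|\sum_{i\in\mathcal N(j)}(A'-A)_{ij}\,\bar\xi^t_i\Big|\le10\cdot2^\ell\sigma\qquad(j\in Y,\ t\le J).$$

Different columns involve disjoint coordinates. By Lemma 6(1) and (7), the average expected innovation of the vectors $\bar\xi^t_{\mathcal N(j)}$ is at most $h_B(Y)+O(\ell)$.

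The solutions are independent and identically distributed given $(A,\Pi,s)$. Lemma 6(2) and Shearer's inequality for the sets $\mathcal N(j)$ yield

$$H([z]_X\mid A,\Pi,s)\le p\,(h_B(Y)+O(\ell)).$$

Adding $H(s)\le qk\le p$ proves Step 2.

The two steps give $\Phi_A\le\Phi_B+O(\ell)$, and the reverse inequality is symmetric. For the empty transcript, repeat the derivation of (9) with $J=1$ and $H(\Pi)=0$. As $g_{i,1}\ge h_0-1$, we obtain $h_B(X\cup Y)\ge h_0-O(\ell)$. The same holds for Alice. ∎

**Proof of Lemma 5.** The complete transcript determines the output $\hat z$. On every edge of $F_A\cup F_B$, the exact plan is at least $\tau/2$. If the algorithm succeeds, Lemma 1(3) shows that $\hat z-z$ changes by at most $4\varepsilon/\tau$ across such an edge. Within a component it changes by at most $8n\varepsilon/\tau=\sigma$.

Encode $[z]_W$ by first stating whether the algorithm succeeded. If it did, give one rounded coordinate per component, using $O(|W|)$ bits in total. Each remaining coordinate then has $O(1)$ possible values. If it failed, which has probability at most $1/3$, give all coordinates. Thus $H([z]_W\mid\Pi)\le|W|(h_0/3+O(1))$. Further conditioning cannot increase this entropy. ∎

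## C Proof for the Thresholded Method

**Proof of Theorem 2.** Every position in $E$ has $P_{ij}\ge\tau$, so $|E|\le N_P(\tau)$. Moreover, $E$ contains a spanning tree on which $K_{ij}e^{z_i-z_j}\ge\lambda/10$ throughout $\mathcal Z$. If $e$ vanishes at the first column, Cauchy–Schwarz along this tree gives

$$e^\top\nabla^2f_E(z)\,e\ge\frac{\lambda}{20n}\|e\|_\infty^2.$$

The exact solution $z^*$ lies in $\mathcal Z$ by Lemma 1. Put $e^t=z^t-z^*$. The optimality conditions for $z^{t+1}$ and $z^*$ imply

$$\frac{\lambda}{20n}\|e^{t+1}\|_\infty^2\le\langle\nabla f_{E^c}(z^*)-\nabla f_{E^c}(z^t),\,e^{t+1}\rangle\le60n^2\tau\,\|e^t\|_\infty\|e^{t+1}\|_\infty.$$

The last inequality uses $K_{ij}<2\tau$ outside $E$. Each step therefore contracts the error by $1200n^3\tau/\lambda\le\sqrt\tau$. After the stated number of passes, $\|e^r\|_\infty\le\varepsilon^2$, and the marginal error is $O(\varepsilon^2)$.

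Since $\lambda\ge\varepsilon^2$, it suffices to store entries, compute gradients and solve the inner problems to a sufficiently high fixed power of $\varepsilon$. Projected gradient descent solves the strongly convex inner problems with $O(n)$ additional numbers. Each number needs $O(k)$ bits, and connectivity gives $N_P(\tau)\ge2n-1$. ∎

## D Proofs for Row-by-Row Access and Random Assignment

**Lemma 7 (Row-Major Order).** *Suppose $\delta$ satisfies case 1 or 2 of Lemma 1. Suppose $P\ge\tau$ on $M$ vertex-disjoint blocks, each consisting of $d\ge k$ columns, $\lfloor kd\rfloor$ rows from the upper half of the matrix, and $\lfloor kd\rfloor$ rows from the lower half. If $Md^2\ge k^2S$, then solving $\mathcal K_\delta(P)$ in row-major order requires $r=\Omega(k/\ell)$.*

*Proof.* Use (5), giving Alice the upper part of every block and Bob the lower part. For block $\alpha$, let $Y_\alpha$ be its columns, $X_\alpha$ its upper rows and $A_\alpha$ Alice's submatrix. Put $Y=\bigcup Y_\alpha$, $X=\bigcup X_\alpha$, $m=\lfloor kd\rfloor$ and $J=\lfloor d/k\rfloor$. We show $h_A(Y)\le h_B(Y)+O(\ell)$.

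Draw $B_1,\dots,B_J$ as in Step 1 of Lemma 4. Let $\Omega$ consist of $\Pi$, these copies, and all $[z^t]_Y$. Then

$$I(A;\Omega)\le H(\Pi)+JMd\,h_B(Y),\qquad H(\Pi)=O(JMd). \tag{10}$$

Let $Z$ contain the $A'$ giving the same rounded column coordinates. Define the linear map $R(A')=(A'_\alpha\bar\xi^t_{Y_\alpha})_{\alpha,t}$, which is determined by $\Omega$. If $A'\in Z$ and $R(A')=R(A)$, case 2 of Lemma 2 gives

$$\|(A'_\alpha-A_\alpha)^\top\bar\xi^t_{X_\alpha}\|_\infty\le10\cdot2^\ell\sigma. \tag{11}$$

In each block choose $d-J$ orthonormal vectors $o$ orthogonal to all the $\bar\xi^t_{Y_\alpha}$. Under $\Gamma$ conditioned on $R$, the vectors $A'_\alpha o$ are independent standard Gaussians. By (11), their inner products with $\bar\xi^t_{X_\alpha}$ are confined to intervals of length $20\sqrt d\,2^\ell\sigma=2^{O(\ell)}\sigma$. Here we used $d\le\mu_{\max}/\tau$.

Let $\bar g'$ be the average expected innovation of the row vectors $\bar\xi^t_{X_\alpha}$. Lemma 6(1), the conditional form of (7), and (10) give

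$$\bar g'\le h_B(Y)+O(\ell). \tag{12}$$

Now enlarge $\Omega$ to $\Omega'$ by adding all $[z^t]_X$. Lemma 6(2) bounds their joint entropy by $JMm(\bar g'+O(1))$. The right side of (10) is $O(JMm)$, so

$$I(A;\Omega')\le JMm\,(h_B(Y)+O(\ell)).$$

Inputs $A'$ giving the same rounded coordinates on $X\cup Y$ satisfy case 1 of Lemma 2. Apply (4) at each of Alice's $Mm$ rows. Lemma 6(1) and (7) then bound the average expected innovation of the column vectors $\bar\xi^t_{Y_\alpha}$ by $h_B(Y)+O(\ell)$.

These vectors are independent and identically distributed over $t$ given $(A,\Pi)$. Lemma 6(2) and subadditivity over the blocks yield $h_A(Y)\le h_B(Y)+O(\ell)$. The reverse inequality is symmetric.

For the empty transcript, deriving (12) with $J=1$ gives $h_B(Y)\ge h_0-O(\ell)$, and likewise for Alice. Lemma 5 applies to $Y$ because $d\ge k$. The message-by-message argument of Theorem 1 finishes the proof. ∎

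**Proof of Theorem 3.** The scaling form of $P=P_\beta$ gives $P_{ij}P_{i'j'}\ge e^{-2\beta}P_{ij'}P_{i'j}$. Summing over $i',j'$ yields $P_{ij}\ge e^{-2\beta}/n^2$, which is the entry bound in Lemma 3 of Anonymous (2026).

Apply Lemma 7 with this value of $\tau$, with $M=1$ and $d=\lfloor n/(2k)\rfloor$. Its size conditions follow from $1\le S\le n^2/k^5$, and $\ell=O(\beta+\log n)$. ∎

**Proof of Theorem 4.** *Lower bound.* Put $d=\lceil4k^3S/n\rceil$, $m=\lfloor kd\rfloor$ and $M=\lfloor n/(2m)\rfloor$. Then $M\ge n/(4kd)$, so $Md^2\ge k^2S$.

Form $M$ disjoint groups, each with $m$ upper rows, $m$ lower rows and $2m$ columns. Let $Q$ equal $1/(2mn)$ within the groups, $1/n$ on a perfect matching of the leftover vertices, and zero elsewhere. Set $P_{ij}=Q_{ij}/2+1/(2n^2)$.

Then $\mathcal K_{1/100}(P)\subseteq\mathcal D$. Apply Lemma 7 with $d$ columns from each group and $\tau=1/(4mn)$. Here $\ell=\log(400km)=O(\log(S/n))$.

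*Upper bound.* A Sinkhorn half-step in logarithmic variables has a stochastic Jacobian. Starting from zero, its error thus keeps range at most $1/2$, by Lemma 1(2). In this region the Jacobian entries are $\Omega(1/n)$, so each half-step contracts that range by a constant factor. After $O(\log n)$ passes we have a point $z^0$ within $n^{-3}$ of a solution.

Let $f(z)=\sum_{ij}K_{ij}e^{z_i-z_j}-\langle(a,-b),z\rangle$. Its Hessian at $z^0$ is a graph Laplacian $L$. With high probability, one pass and $O(n\rho^{-2}\log n)$ words produce a Laplacian $\tilde L$ with $(1-\rho)L\preceq\tilde L\preceq(1+\rho)L$ (Kyng et al., 2017). For $\rho=(n/S)^{1/4}$ and $O(k)$-bit words, this fits in $S$ bits.

Iterate $z\leftarrow z-\tilde L^+\nabla f(z)$, using one pass per gradient and solving the sparse system iteratively in memory. Within distance $1/n$ of $z^0$, the Hessian is $(1\pm O(1/n))L$. There each step contracts the error by $O(\rho)$ in the $\tilde L$-norm.

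The edge weights of $L$ are $\Omega(n^{-2})$ and sum to $O(1)$. For $e\perp\mathbf 1$, therefore,

$$\|e\|_{\tilde L}=O(\|e\|_\infty),\qquad \|e\|_\infty=O(\sqrt n)\,\|e\|_{\tilde L}.$$

By induction the iterates remain in that neighborhood. Rounding to a sufficiently large multiple of $k$ bits adds negligible error. The total is $O(\log n+k/\log(S/n))$ passes, and $k\ge\log^2n$ absorbs the first term. ∎

**Proof of Corollary 2.** Choose $T=\lfloor n/(2\beta\ln n)\rfloor$ disjoint intervals of length $2\ln n/n$ inside $[0,1/\beta]$. The costs in any one interval form a random bipartite graph with that edge probability. It has a perfect matching with probability $1-o(1)$ (Erdős & Rényi, 1964). By Markov's inequality, at least $T/2$ of these graphs have one, with probability $1-o(1)$.

The average of these disjoint matchings is a feasible plan with cost at most $1/\beta$ and entropy at least $\log(nT/2)$. Comparing objectives in (1), and using $C\ge0$, shows that $P_\beta$ has entropy at least $\log(nT)-O(1)$.

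Its entries below $n^{-3}$ have total mass at most $1/n$, so its entropy is also at most $\log N_{P_\beta}(n^{-3})+O(1)$. Hence

$$N_{P_\beta}(n^{-3})=\Omega\!\left(\frac{n^2}{\beta\log n}\right),$$

which exceeds $n^2/(\beta k^2)$ for large $n$. Theorem 1 with $\tau=n^{-3}$ completes the proof. ∎
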